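\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Num}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{On the Number of Local Minima in Sparse Bayesian Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Bayesian learning (SBL) has fewer local minima than $\ell_p$ minimization with $0<p<1$, and it has no spurious ones when the signal coefficients are sufficiently separated in magnitude. We determine the size of both effects for noiseless SBL with a Gaussian $m\times n$ dictionary. For an observation independent of the dictionary, $\ell_p$ minimization has $\binom nm$ local minima. The expected number for SBL is $\Theta\big(\binom nm/(n-m)^2\big)$, with absolute constants, for all $2\le m<n$.

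For a sparse signal with $|x_1|\ge\dots\ge|x_k|>0$, the count is governed by $\Lambda=\max_{r<k}|x_{r+1}/x_r|\binom{n-r}{m-r}$. As $m-k$ and $n-m$ grow, with high probability there is no spurious minimum if $\Lambda\le n^{-C}$, and there are $\Lambda n^{O(1)}$ of them if $\Lambda\ge n^{C}$. When $k=o(m)$ and $n\ge2m$, spurious minima therefore disappear when all ratios of consecutive coefficients fall below $\binom nm^{-1+o(1)}$, and not before. This identifies the exponential order of the constants in the equivalence theorem of Wipf and Rao. It also gives the asymptotic probability that a signal with log-uniform coefficients has no spurious minimum.
\end{abstract}

\section{Introduction}

Automatic relevance determination gives each coefficient of a linear model its own Gaussian prior variance and fits these variances by maximizing the marginal likelihood \citep{mackay1992,tipping2001}. Under the name sparse Bayesian learning (SBL), it is a standard method for finding sparse solutions of underdetermined linear systems. A central argument in its favor concerns local minima. Penalties such as $\ell_p$, $0<p<1$, have a local minimum at every basic solution. The SBL objective is globally minimized at the sparsest solution and retains only some of the other basic solutions as local minima \citep{wipf2004a}.

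How many does it retain? For a Gaussian dictionary, it retains a polynomial fraction, and hence exponentially many when $m$ and $n-m$ are large. The same is true when the observation is generated by just two columns with equal weights.

The qualitative theory dates from 2004--2005. \citet{wipf2004b} derived a necessary condition for a basic solution to survive and found experimentally that many fewer do. \citet{wipf2005} proved that, for a dictionary in general position, there exist constants such that no spurious minimum survives if the ratios of consecutive ordered coefficients are below those constants. They also showed that this condition holds with probability approaching one under an increasingly diffuse approximation to the Jeffreys prior. The theory is developed further by \citet{wipf2011}. Recent work treats the convergence of the update rules \citep{yu2024,balaji2026} and the large-system description of stationary points in noise \citep{xiao2026}. To our knowledge, neither the order of the number of local minima nor the necessary size of the separation constants has been determined.

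We prove four results: (1) for an observation independent of the dictionary, each basic solution survives with probability of order $(n-m)^{-2}$, uniformly in both dimensions; (2) for a fixed sparse signal, the number of spurious minima is given, up to polynomial factors and with high probability, by an explicit function of its coefficient ratios; (3) the Wipf--Rao constants can be made explicit for every dictionary in general position, and this choice has the optimal exponential order for Gaussian dictionaries; and (4) under the approximate Jeffreys prior, the logarithm of the dynamic range must be large compared with $k^2\log\binom nm$ for spurious minima to be absent with probability tending to one.

The minima that we construct come from bases lying close to a hyperplane that contains the observation. Nearly flat simplices play a similar part in counts of empty simplices among random points \citep{barany1987}. The main text states the results, and the appendices contain the proofs.

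\section{SBL Minima as a Family of Bases}

Let $2\le m<n$ and $N=n-m$. Let $A\in\R^{m\times n}$ have columns $a_1,\dots,a_n$ in \emph{general position}, meaning that any $m$ of them are linearly independent. For $y\ne0$, noiseless SBL minimizes
\begin{equation}
\Loss(\gamma)=\log\det\Sigma_\gamma+y^\top\Sigma_\gamma^{-1}y,
\qquad \Sigma_\gamma=A\diag(\gamma)A^\top,
\label{eq:loss}
\end{equation}
over $\Dom=\{\gamma\in[0,\infty)^n:\Sigma_\gamma\succ0\}$. The signal estimate is the posterior mean $\diag(\gamma)A^\top\Sigma_\gamma^{-1}y$. We write $\Num$ for the number of local minimizers of $\Loss$ in $\Dom$.

A \emph{basis} is an $m$-element set $B\subset[n]$. For a basis $B$ and $j\notin B$, define
\begin{equation}
w=A_B^{-1}y,\qquad v^j=A_B^{-1}a_j,\qquad u^j=(v^j_i/w_i)_{i\in B},
\label{eq:ratios}
\end{equation}
the last when $w$ has no zero entry. Let $\gamma^B$ equal $w_i^2$ on $B$ and zero elsewhere, and put $e_2(u)=\sum_{i<l}u_iu_l$.

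\begin{proposition}[Survival criterion]
\label{prop:criterion}
Every local minimizer in $\Dom$ is $\gamma^B$ for a basis $B$ such that $w$ has no zero entry and $e_2(u^j)\le0$ for all $j\notin B$. Conversely, if $w$ has no zero entry and all these inequalities are strict, then $\gamma^B$ is a strict local minimizer. Its posterior mean is $w$, extended by zeros.
\end{proposition}

The criterion is essentially that of \citet{wipf2004a,wipf2004b}. Appendix~\ref{app:criterion} proves the form used here. We say that $B$ \emph{survives} if $\gamma^B$ is a local minimizer in $\Dom$, so $\Num$ is the number of surviving bases.

\begin{remark}[Spurious minima]
Suppose $y=Ax$, where $x$ has $k<m$ nonzero entries. Then $\Loss\to-\infty$ along $\gamma_i=x_i^2+t$ as $t\downarrow0$, and the correct solution lies on the singular boundary of $\Dom$. Every minimizer counted by $\Num$ is spurious: it is not global, and its posterior mean has $m$ nonzero entries. For fixed $x$ and Gaussian $A$, almost surely $x$ is the only solution with fewer than $m$ nonzero entries, so the boundary contributes no competing solution.
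\end{remark}

\section{Counts for a Gaussian Dictionary}

A \emph{Gaussian dictionary} has independent $\Normal(0,1)$ entries. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

\begin{theorem}[Inverse-square law]
\label{thm:square}
Let $A$ be Gaussian and let $y\ne0$ be independent of $A$. For all $2\le m<n$,
\begin{equation}
\boxed{\;\frac{c}{(n-m)^2}\binom nm\;\le\;\E\Num\;\le\;\frac{C}{(n-m)^2}\binom nm.\;}
\end{equation}
\end{theorem}

In this setting all $\binom nm$ basic solutions are distinct local minima of the $\ell_p$ penalty. The criterion is invariant under rescaling of columns, so the theorem also holds for columns uniform on the sphere. As a check, when $m=2$ the only surviving basis consists of the two column lines adjacent to the line through $y$, and $\Num=1$.

Now let $y=Ax$ for a fixed $x$ with $k$ nonzero entries, $2\le k<m$. Label the columns so that $|x_1|\ge\dots\ge|x_k|>0$, and define
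\begin{equation}
\theta_r=\left|\frac{x_{r+1}}{x_r}\right|\quad(1\le r<k),
\qquad
\Lambda=\max_{1\le r<k}\;\theta_r\binom{n-r}{m-r}.
\label{eq:Lambda}
\end{equation}
The binomial coefficient counts the bases that contain the first $r$ columns.

\begin{proposition}[Expected count for a sparse signal]
\label{prop:planted}
If $A$ is Gaussian and $k\le n-m$, then
\[
\E\Num\ge\frac{c}{(n-m+1/\theta_1)^2}\binom{n-k}{m}.
\]
In particular, if $n\ge m+2$, the observation $y=a_1+a_2$ has $\E\Num\ge c\,n^{-2}\binom nm$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:square}. A large expectation does not by itself show that spurious minima usually exist. The next theorem does, and it covers all coefficient ratios.

\begin{theorem}[Count for an arbitrary sparse signal]
\label{thm:sparse}
Let $A$ be Gaussian, $y=Ax$, and $2\le k<m<n$. Then
\begin{equation}
\E\Num\le16n^5\Lambda.
\label{eq:upper}
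\end{equation}
There is an absolute constant $C_0$ such that, whenever $\Lambda\ge n^{C_0}$,
\begin{equation}
\PP\big(\Num\ge n^{-C_0}\Lambda\big)\ge1-\frac{C}{\min(m-k,\,n-m)}.
\label{eq:lower}
\end{equation}
The bound \eqref{eq:lower} remains true if one counts only strict local minimizers whose posterior mean is at Euclidean distance at least $|x_r|/2$ from $x$, where $r$ attains the maximum in \eqref{eq:Lambda}.
\end{theorem}

The two bounds are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. By Markov's inequality, $\Num\le16n^6\Lambda$ with probability at least $1-1/n$. Thus $\Lambda$ determines, up to polynomial factors, both when spurious minima appear and how many there are.

\begin{remark}[Origin of the ratio $\theta_r$]
Take a hyperplane spanned by $y$ and $m-2$ columns that include $a_1,\dots,a_{r-1}$ but not $a_r$ or $a_{r+1}$. Up to polynomial factors, $a_r$ lies at distance $\theta_r$ from it. If another column lies much closer still, on the appropriate side, then these $m$ columns form a surviving basis. This has probability about $\theta_r$, and there are about $\binom{n-r}{m-r}$ hyperplanes to try.
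\end{remark}

\section{Consequences for Coefficient Separation}
\label{sec:consequences}

Write $\theta_{\max}=\max_{r<k}\theta_r$ and $H=\log\binom nm$.

\subsection{Explicit separation constants}
Let $\Delta(A)$ be the largest ratio $|\det A_{B'}/\det A_B|$ over bases that differ in one element. This is the circuit imbalance of $A$ \citep{ekbatani2022}.

\begin{proposition}[Explicit Wipf--Rao condition]
\label{prop:explicit}
Let $A$ be any dictionary in general position. If $y=Ax$, $2\le k<m$ and $\theta_{\max}\le1/(16m\Delta(A))$, then $\Num=0$. For Gaussian $A$, with probability at least $1-1/n$, the conclusion holds simultaneously for all such signals, on all supports, with $\theta_{\max}\le e^{-H}/(16n^4)$.
\end{proposition}

The proof, in Appendix~\ref{app:upper}, makes the separation argument of \citet{wipf2005} quantitative.

\subsection{The separation threshold}
The exponent in Proposition~\ref{prop:explicit} cannot be improved, even for a single signal.

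\begin{corollary}[Sharp exponential threshold]
\label{cor:threshold}
Let $A$ be Gaussian, $m\to\infty$, $n\ge2m$ and $2\le k=o(m)$. Fix $\varepsilon\in(0,1)$. With probability $1-o(1)$, uniformly in the fixed signal,
\[
\Num=0\quad\text{if }\theta_{\max}\le e^{-(1+\varepsilon)H},
\qquad
\Num=\theta_{\max}\,e^{(1+o(1))H}\quad\text{if }\theta_{\max}\ge e^{-(1-\varepsilon)H}.
\]
\end{corollary}

One pair of comparable coefficients therefore produces $e^{(1-o(1))H}$ spurious minima, however well separated the others are. Removing all of them requires $|x_1/x_k|\ge e^{(1-o(1))(k-1)H}$.

\subsection{Log-uniform coefficients}
The approximate Jeffreys prior makes the logarithms of the magnitudes uniform on a long interval. The threshold tells us how long the interval must be.

\begin{corollary}[Approximate Jeffreys prior]
\label{cor:jeffreys}
In the regime of Corollary~\ref{cor:threshold}, let $x$ be independent of $A$, and let the logarithms of its $k$ nonzero magnitudes be independent and uniform on an interval of length $L$. Then, uniformly in $L>0$,
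\begin{equation}
\PP(\Num=0)=\left(1-\frac{(k-1)H}{L}\right)_+^{k}+o(1).
\end{equation}
This probability tends to one if and only if $L/(k^2H)\to\infty$.
\end{corollary}

The corollaries are proved in Appendix~\ref{app:corollaries}.

\begin{remark}[Small noise variance]
Replacing $\Sigma_\gamma$ by $\Sigma_\gamma+\lambda I$ in \eqref{eq:loss} gives objectives that converge to $\Loss$ uniformly on compact subsets of $\Dom$ as $\lambda\downarrow0$. For all sufficiently small $\lambda$, each strict local minimizer of $\Loss$ therefore has its own nearby local minimizer of the noisy objective.
\end{remark}

\section{Discussion and Conclusion}

On Gaussian dictionaries, integrating out the coefficients reduces the expected number of local minima by a factor of order $(n-m)^2$ for a generic observation. This is a substantial reduction in a small experiment, but it does not change the exponential growth of the count. Separation of the coefficients gives a further reduction. Up to polynomial factors it is linear in the coefficient ratios, so exponentially small ratios are needed to remove every spurious minimum.

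The results have four limitations. First, they count minima and do not measure basins of attraction. They do not imply that an algorithm started from a particular point will fail. They do imply that a recovery guarantee for ordinary signals cannot rest on the absence of spurious minima. Second, we do not quantify the noise variance up to which the minima persist. Third, the polynomial factors in Theorem~\ref{thm:sparse} are crude, so \eqref{eq:lower} is of asymptotic interest only. Theorem~\ref{thm:square} has no such loss. Fourth, the lower bounds use Gaussian invariance, and other dictionaries are covered only by Propositions~\ref{prop:criterion} and~\ref{prop:explicit}.

\appendix

\section{Proof of the Survival Criterion}
\label{app:criterion}

Let $\gamma\in\Dom$ be a local minimizer and put $\eta=\Sigma_\gamma^{-1}y$. The support of $\gamma$ has at least $m$ elements. Suppose it has more. Choose $m+1$ of them and a vector $d\ne0$ supported on these with $\sum_id_i(a_i^\top\eta)a_i=0$. Then $\Sigma_{\gamma+td}\,\eta=y$, so the quadratic term of $\Loss(\gamma+td)$ is constant for small $|t|$.

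The $m+1$ matrices $a_ia_i^\top$ are linearly independent. Indeed, in the basis formed by $m$ of the columns, the remaining column has no zero coordinate, so it alone contributes off-diagonal entries. Hence $A\diag(d)A^\top\ne0$, and $\log\det\Sigma_{\gamma+td}$ is strictly concave in $t$. This contradicts local minimality.

The support is therefore a basis $B$. On the corresponding face,
\[
\Loss=\log(\det A_B)^2+\sum_{i\in B}\big(\log\gamma_i+w_i^2/\gamma_i\big).
\]
This function has a stationary point only if $w$ has no zero entry, and that point is its unique minimizer $\gamma^B$. At $\gamma^B$, for $j\notin B$,
\[
\partial_j\Loss=a_j^\top\Sigma_\gamma^{-1}a_j-(a_j^\top\Sigma_\gamma^{-1}y)^2
=\sum_i(u^j_i)^2-\Big(\sum_iu_i^j\Big)^2=-2e_2(u^j).
\]
Local minimality forces these derivatives to be nonnegative. If they are positive, they remain so nearby, and deleting nonzero coordinates outside $B$ strictly lowers $\Loss$ there. Together with uniqueness on the face, this gives strict local minimality. Finally, the posterior mean is supported on $B$ and is mapped to $y$ by $A$, so it equals $w$. \qed

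\section{Proof of the Inverse-Square Law}
\label{app:square}

We use the following facts about the Wishart law $W_p(\nu)$ with identity scale \citep[Chapter~3]{muirhead1982}. Its density is proportional to $(\det V)^{(\nu-p-1)/2}e^{-\tr V/2}$. If $V\sim W_p(\nu)$ and $|J|=j$, then $[(V^{-1})_{JJ}]^{-1}\sim W_j(\nu-p+j)$. The determinant of $V$ is a product of independent chi-square variables with $\nu-p+1,\dots,\nu$ degrees of freedom. For $\nu>p+1$, $\E V^{-1}=I/(\nu-p-1)$.

\subsection{A hierarchical representation of the survival event}
Fix $B=[m]$. By rotation and scale invariance we may take $y$ standard Gaussian. The vectors in \eqref{eq:ratios} depend only on the kernel of $[y,A]$, which is a uniformly distributed subspace of dimension $N+1$. Realize it as the range of an $(n+1)\times(N+1)$ Gaussian matrix. Call its first $m+1$ rows $G$, indexed by $0,\dots,m$, and its last $N$ rows $F$.

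Let $t$ be a unit null vector of $F$. Put $g=Gt$ and $Z=GF^\top(FF^\top)^{-1}$, with columns $Z^j$. Then $g$ is standard Gaussian and independent of $Z$. The kernel relations are
\[
g_0y+A_Bg_B=0,\qquad Z_0^jy+A_BZ^j_B+a_j=0,
\]
and they give
\begin{equation}
u_i^j=g_0\left(\frac{Z_i^j}{g_i}-\frac{Z_0^j}{g_0}\right).
\label{eq:uZ}
\end{equation}

Given $F$, the rows of $Z$ are independent $\Normal(0,(FF^\top)^{-1})$, and $FF^\top\sim W_N(N+1)$. Integrating over $FF^\top$ shows that the density of $Z$ is proportional to
\[
\det(I+Z^\top Z)^{-(m+N+2)/2}=\det(I+ZZ^\top)^{-(m+N+2)/2}.
\]
The same density results if the \emph{columns} of $Z$ are independent $\Normal(0,W^{-1})$ given $W\sim W_{m+1}(m+2)$. These are the two mixture representations of a matrix $t$ law \citep{dickey1967}. We use the second.

Consider the quadratic form
\[
Q(z)=2e_2\big((z_i/g_i-z_0/g_0)_{1\le i\le m}\big),\qquad z\in\R^{m+1}.
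\]
Since $e_2$ has signature $(1,m-1)$, the form $Q$ has exactly one positive eigenvalue $\mu$. Write the others as $-\mu\kappa_1,\dots,-\mu\kappa_m$, with $\kappa_i\ge0$. Its matrix has $Q_{00}=m(m-1)/g_0^2$, and $Q_{ii}=0$ and $Q_{il}=1/(g_ig_l)$ for distinct $i,l\ge1$. The trace is positive, so
\begin{equation}
\sum_i\kappa_i=1-\frac{m(m-1)}{g_0^2\,\mu}\le1,
\qquad
\mu\ge\max_{1\le i<l\le m}\frac1{|g_ig_l|}.
\label{eq:kappa}
\end{equation}
The first inequality is what makes the estimates independent of $m$.

The law of $Z$ is invariant under left rotations. We may therefore condition on $g$ and work in an eigenbasis of $Q$, with the positive eigenvector first. Write $W=X^\top X$, where $X=[x_0,X']$ is an $(m+2)\times(m+1)$ Gaussian matrix, and set
\[
V=X'^\top X',\qquad b=V^{-1/2}X'^\top x_0,\qquad
\chi=\operatorname{dist}(x_0,\operatorname{range}X').
\]
These variables are independent, with $V\sim W_m(m+2)$, $b\sim\Normal(0,I_m)$ and $\PP(\chi>t)=e^{-t^2/2}$. For $z=(z_0,z')$ we have $z^\top Wz=\chi^2z_0^2+\|V^{1/2}z'+z_0b\|^2$. A column of $Z$ is thus conditionally distributed as
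\[
\big(s,\;V^{-1/2}(\zeta-sb)\big),\qquad s=\xi/\chi,
\]
where $\xi\sim\Normal(0,1)$ and $\zeta\sim\Normal(0,I_m)$ are independent.

Put $T=V^{-1/2}\diag(\kappa)V^{-1/2}$ and $\|z\|_T^2=z^\top Tz$. The event $Q(Z^j)=0$ has probability zero, so Proposition~\ref{prop:criterion} gives
\begin{equation}
\PP(B\text{ survives})=\E(1-\varpi)^N,
\qquad
\varpi=\PP\big(\|\zeta-sb\|_T<|s|\;\big|\;T,b,\chi\big).
\label{eq:mixture}
\end{equation}

\subsection{Lower bound and proof of Proposition~\ref{prop:planted}}
With probability at least $c$, we have $|g_0|\ge1$ and two of $|g_1|,\dots,|g_m|$ are at most $1/(2m)$. Then $\sum_i\kappa_i\ge3/4$ by \eqref{eq:kappa}.

The vector $V^{-1/2}b$ has density proportional to $(1+\|z\|^2)^{-(m+3)/2}$. It is therefore distributed as $\zeta'/\sqrt Y$, with $\zeta'$ standard Gaussian and $Y$ an independent chi-square variable with three degrees of freedom. When $\sum_i\kappa_i\ge3/4$, the Paley--Zygmund inequality gives $\sum_i\kappa_i\zeta_i'^2\ge3/8$ with probability at least $1/12$. Requiring also $Y\le3/32$ shows that $\PP(\|b\|_T\ge2)\ge c$. Since $\E\tr T\le1$, there is an absolute $K\ge1$ such that
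\[
\mathcal A=\{\|b\|_T\ge2,\ \tr T\le K^2\}
\]
has probability at least $c$. This event is independent of $\chi$.

On $\mathcal A$, the inequality $\|\zeta-sb\|_T\le|s|$ forces $|\xi|\le\chi\|\zeta\|_T$. Hence $\varpi\le K\chi$. The event $\chi\le1/(2KN)$ has probability at least $c/N^2$, and on its intersection with $\mathcal A$ we have $(1-\varpi)^N\ge1/2$. Summing \eqref{eq:mixture} over bases proves the lower bound in Theorem~\ref{thm:square}.

For Proposition~\ref{prop:planted}, normalize $\|x\|=1$ and take $B$ disjoint from $[k]$. Then $y$ is standard Gaussian and independent of $A_B$. For $j\notin B$,
\[
a_j=x_jy+(1-x_j^2)^{1/2}a_j',
\]
where the $a_j'$ are fixed unit-norm linear combinations of $N-1$ independent standard Gaussian vectors, independent of $(A_B,y)$. Apply the representation above to these $N-1$ vectors.

The ratio vector of $y$ itself is $(1,\dots,1)$, which corresponds in \eqref{eq:uZ} to the unit vector $(-1,0,\dots,0)$. By linearity, $a_j$ corresponds, up to a positive factor, to a $\Normal(0,W^{-1})$ vector shifted by a vector of length $c_j=|x_j|/(1-x_j^2)^{1/2}$. Here $c_1\le1/\theta_1$, and $c_j\le1$ for $j>1$.

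On $\mathcal A$, the inequality $e_2(u^j)\ge0$ now forces $|s|+c_j\ge2|s|-\|\zeta\|_T-c_j$. This has conditional probability at most $\chi(K+2c_j)$. By a union bound, $B$ survives with conditional probability at least $1/2$ when $\chi\le c/(N+1/\theta_1)$. Summing over the $\binom{n-k}m$ bases proves the proposition. \qed

\subsection{Upper bound}
We first bound the centered small-ball probability $\omega=\PP(\|\zeta\|_T<1/9\mid T)$. Expansion in principal minors gives
\[
D(t):=\det(I+tT)=\sum_{J\subset[m]}t^{|J|}\Big(\prod_{i\in J}\kappa_i\Big)\det\big[(V^{-1})_{JJ}\big].
\]
For $|J|=j$, the last determinant is the reciprocal of a product of independent chi-square variables with $3,\dots,j+2$ degrees of freedom. The reciprocal of a chi-square variable with $\nu\ge3$ degrees of freedom has $L^{4/3}$ norm at most $C/\nu$. Also $\sum_{|J|=j}\prod_{i\in J}\kappa_i\le1/j!$ by \eqref{eq:kappa}. Minkowski's inequality, applied conditionally on $\kappa$, yields
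\[
\|D(t)\|_{L^{4/3}}\le\sum_{j\ge0}\frac{(Ct)^j}{(j!)^2}\le e^{2\sqrt{Ct}}.
\]
On the other hand,
\[
D(t)^{-1/2}=\E\big[e^{-t\|\zeta\|_T^2/2}\mid T\big]\le\omega+e^{-t/162}.
\]
For $0<\varepsilon<1$, take $t=162\log(1/\varepsilon)$. Then
\[
\PP(\omega\le\varepsilon)\le\PP\big(D(t)\ge(2\varepsilon)^{-2}\big)
\le(2\varepsilon)^{8/3}e^{C\sqrt{\log(1/\varepsilon)}}.
\]
Since $8/3>5/2$, it follows that
\begin{equation}
\E\,\omega^{-5/2}\le C.
\label{eq:omega}
\end{equation}

To shift the ball, we use Gaussian reverse hypercontractivity \citep{borell1982,mossel2013}. Let $f\ge0$, $0\le\rho<1$ and $U_\rho f(b)=\E_\zeta f(\rho b+\sqrt{1-\rho^2}\,\zeta)$. If $q<p<1$ and $\rho^2\le(1-p)/(1-q)$, the inequality states that $\|U_\rho f\|_q\ge\|f\|_p$ under the standard Gaussian measure.

For fixed $s\in[1/8,1/4]$, let $P_s=\PP(\|\zeta-sb\|_T<s\mid T,b)$ and $\rho=s/\sqrt{1+s^2}$. Then $\rho>1/9$ and $\rho^2\le1/17$. Thus $P_s\ge U_\rho f(b)$, where $f$ is the indicator of $\{\|\cdot\|_T<1/9\}$. Taking $p=4/5$ and $q=-2$ gives
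\[
\E[P_s^{-2}\mid T]\le\omega^{-5/2}.
\]
By Jensen's inequality and \eqref{eq:omega}, the average $\bar P=8\int_{1/8}^{1/4}P_s\,ds$ satisfies $\E\bar P^{-2}\le C$. It is independent of $\chi$.

Given $\chi$, the variable $\xi/\chi$ has density $\chi e^{-\chi^2s^2/2}/\sqrt{2\pi}$. Hence
\[
\varpi\ge c\,\chi e^{-\chi^2/32}\,\bar P.
\]
Considering $\chi\le1$ and $\chi>1$ separately gives $\PP(\chi e^{-\chi^2/32}\le\eta)\le C\eta^2$ for all $\eta>0$. Conditioning on $\bar P$, we obtain $\PP(\varpi\le\varepsilon)\le C\varepsilon^2$. Therefore
\[
\E(1-\varpi)^N\le\E e^{-N\varpi}=\int_0^\infty Ne^{-N\varepsilon}\,\PP(\varpi\le\varepsilon)\,d\varepsilon\le\frac{C}{N^2}.
\]
This completes the proof of Theorem~\ref{thm:square}. \qed

\section{Elimination of Bases by Coefficient Separation}
\label{app:upper}

Put $S=[k]$ and $\theta_0=\theta_k=0$. A basis containing $S$ cannot survive, because its $w$ has a zero entry. For any other basis $B$, let $r+1$ be the first index not in $B$, so that $0\le r\le k-1$. Then
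\[
w_i=x_i+\sum_{j\in S\setminus B}x_jv_i^j.
\]
We claim that $B$ does not survive if, for all $j\in S\setminus B$,
\begin{equation}
\begin{aligned}
&\theta_r|v_i^j|\le\frac1{16m} &&(i\le r),\\
&\frac{\theta_{r+1}}{|v_i^{r+1}|}<\frac1m
\quad\text{and, if $j\ne r+1$,}\quad
\theta_{r+1}\left|\frac{v_i^j}{v_i^{r+1}}\right|<\frac1m &&(i\in B,\ i>r).
\end{aligned}
\label{eq:separation}
\end{equation}

Let $u=x_{r+1}u^{r+1}$. For $i\le r$, the first line gives $|w_i|\ge15|x_i|/16$ and $|u_i|\le1/(8m)$. For the other $m-r\ge2$ indices, the second line gives $|w_i/(x_{r+1}v_i^{r+1})-1|<1$, so $u_i>1/2$. Let $P\ge1$ be the sum of these last entries. Their pairwise products sum to $\frac12\sum_{i>r}u_i(P-u_i)\ge P/4$. Hence
\[
e_2(u)\ge\frac P4-\frac P8-\frac1{128}>0,
\]
which proves the claim.

By Cramer's rule, each of $v_i^j$, $1/v_i^{r+1}$ and $v_i^j/v_i^{r+1}$ (for $j\ne r+1$) is, up to sign, a ratio of determinants of two bases that differ in one element. Thus \eqref{eq:separation} holds for every $B$ when $\theta_{\max}\le1/(16m\Delta(A))$.

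For Gaussian $A$, each such ratio is standard Cauchy, as is seen by conditioning on the $m-1$ common columns. Its absolute value exceeds $t$ with probability at most $1/t$. A union bound gives $\PP(\Delta(A)>n^3\binom nm)\le1/n$, and Proposition~\ref{prop:explicit} follows.

The same tail bound shows that \eqref{eq:separation} fails for a given $B$ with probability at most $16m^3(\theta_r+\theta_{r+1})$. The number of bases with a given $r$ is
\[
\binom{n-r-1}{m-r}\le\min\left\{\binom{n-r}{m-r},\;n\binom{n-r-1}{m-r-1}\right\}.
\]
Summing over $r$ gives $\E\Num\le16m^3k(n+1)\Lambda\le16n^5\Lambda$, which is \eqref{eq:upper}. \qed

\section{Construction of Many Surviving Bases}
\label{app:lower}

We prove \eqref{eq:lower}. Let $d_*=\min(m-k,n-m)$. We may assume that $d_*$, and hence $n$, exceeds a large absolute constant, since otherwise the claim is vacuous. Let $r$ attain the maximum in \eqref{eq:Lambda} and put $\theta=\theta_r$. Maximality implies $\theta_{r-1}\le\theta$ when $r>1$. After changing the sign of $x$, we may assume $x_r>0$. Set
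\[
R=n^4,\qquad\delta=R^{-12}=n^{-48}.
\]

\subsection{Hyperplane coordinates and a sufficient condition}
Let $\mathcal I$ be the family of $(m-2)$-element sets that contain $[r-1]$ and avoid $\{r,r+1,n-1,n\}$. The indices $n-1$ and $n$ are outside the support of $x$, and
\begin{equation}
|\mathcal I|=\binom{n-r-3}{m-r-1}\ge n^{-3}\binom{n-r}{m-r}.
\label{eq:family}
\end{equation}

Fix $I\in\mathcal I$. Put $\hat x=x/\|x_{I^c}\|$ and $\hat y=\sum_{j\notin I}\hat x_ja_j$. Then $\hat y$ is standard Gaussian and independent of $A_I$. Survival is unchanged by rescaling $y$, so for this $I$ we use $y=A_I\hat x_I+\hat y$. Let $h=h_I$ be a unit normal to the span of $A_I$ and $\hat y$, and write
\[
a_j=A_I\alpha_j+\beta_j\hat y+z_jh\qquad(j\notin I).
\]
For distinct $p,q\notin I$, define
\begin{equation}
U_i=\frac{\beta_p\alpha_{qi}-\beta_q\alpha_{pi}}{\alpha_{qi}-\hat x_i\beta_q}\quad(i\in I),
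\qquad
\sigma=\beta_p+\sum_{i\in I}U_i.
\label{eq:sigma}
\end{equation}

\begin{lemma}[Flat bases survive]
\label{lem:flat}
For large $n$, the basis $B=I\cup\{p,q\}$ gives a strict local minimizer under the following conditions:
\begin{enumerate}
\item[(a)] $|\alpha_{ji}|,|\beta_j|\le R$ for all $j\notin I$ and $i\in I$;
\item[(b)] $|\beta_q|\ge1/R$, and $|\alpha_{qi}-\hat x_i\beta_q|\ge(1+|\hat x_i|)/R$ for all $i\in I$;
\item[(c)] $0<|z_q|\le\delta|z_p|$, and $|z_p|\le\delta|z_j|$ for all $j\notin B$;
\item[(d)] $|\sigma|\ge R^{-2}$;
\item[(e)] $\sigma\beta_qz_pz_q<0$.
\end{enumerate}
Moreover, $|w_p|\le2R\delta$.
\end{lemma}

\begin{proof}
Fix $j\notin B$, and put $\rho=-z_q/z_p$ and $\epsilon=z_p/z_j$. The vectors $a_q+\rho a_p$ and $a_p-\epsilon a_j$ lie in $h^\perp$. Denote their coordinates by $(\bar\alpha,\bar\beta)$ and $(\tilde\alpha,\tilde\beta)$. By (a) and (c), these differ entrywise from $(\alpha_q,\beta_q)$ and $(\alpha_p,\beta_p)$ by at most $R^{-11}$.

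Substituting $\hat y=(a_q+\rho a_p-A_I\bar\alpha)/\bar\beta$ into $y$ gives
\[
w_p=\frac\rho{\bar\beta},\qquad w_q=\frac1{\bar\beta},\qquad
w_i=\frac{\hat x_i\bar\beta-\bar\alpha_i}{\bar\beta}.
\]
All are nonzero by (b) and (c), and $|w_p|\le2R\delta$. The same substitution in $\epsilon a_j=a_p-A_I\tilde\alpha-\tilde\beta\hat y$ shows that $u=-\epsilon u^j$ has entries
\[
u_p=\tilde\beta-\frac{\bar\beta}\rho,\qquad u_q=\tilde\beta,\qquad
u_i=\frac{\tilde\beta\bar\alpha_i-\bar\beta\tilde\alpha_i}{\bar\alpha_i-\hat x_i\bar\beta}.
\]

Compare $u_i$ with $U_i$. The numerator changes by $O(R^{-10})$, and the denominator by a factor $1+O(R^{-10})$. Since $|U_i|\le2R^3$, we get $u_i=U_i+O(R^{-7})$. The entries other than $u_p$ thus have sum $\sigma+O(R^{-6})$, and their pairwise products have sum $O(R^8)$. Also $|\beta_q/\rho|\ge R^{11}$ and $u_p=-(\beta_q/\rho)(1+O(R^{-10}))$. By (d),
\[
e_2(u)=-\frac{\sigma\beta_q}{\rho}\big(1+O(R^{-4})\big)+O(R^8).
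\]
Conditions (d) and (e) give $\sigma\beta_q/\rho\ge R^9$. Hence $e_2(u^j)<0$, and Proposition~\ref{prop:criterion} applies.
\end{proof}

\subsection{Candidate events}
For orthonormal vectors $h,f$ and $0<\ell\le1/64$, define the half-slab
\[
\Omega_\ell(h,f)=\big\{a:\ |f^\top a|>\sqrt\ell,\ \ 0<\sgn(f^\top a)\,h^\top a\le\ell\big\}.
\]
Its Gaussian measure is $(1+O(\sqrt\ell))\,\ell/\sqrt{2\pi}$ and does not depend on $(h,f)$. We always take $q=n$. The index $p$ and the event $E_I$ depend on the size of $\theta$.

\emph{Case 1: $\theta\le\delta/n^4$.} Take $p=r$ and $\ell=\delta\theta/n$. Let $f\in h^\perp$ be the unit vector for which $f^\top a_q$ is a positive multiple of $-\sgn(z_p)\beta_q$, viewed as a linear function of $a_q$. It does not depend on $a_q$. Set
\[
E_I=\{a_q\in\Omega_\ell(h,f)\}.
\]

\emph{Case 2: $\theta>\delta/n^4$.} Take $p=n-1$, $\ell=\delta\theta/n^2$ and $\ell'=\delta\ell/n$. Given the other columns, $\sigma$ is a linear function of $a_p$ that vanishes at $h$. We check below that it is almost surely nonzero. Let $f\in h^\perp$ be the unit vector for which $f^\top a_p$ is a positive multiple of $-\sgn(\beta_qz_q)\sigma$. Set
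\[
E_I=\{|z_q|\le\ell'\}\cap\{a_p\in\Omega_\ell(h,f)\}.
\]

In either case $p_0=\PP(E_I)$ does not depend on $I$. It is of order $\theta n^{-49}$ in Case 1 and $\theta^2n^{-149}$ in Case 2. Since $\theta>n^{-52}$ in Case 2, we always have
\begin{equation}
p_0\ge c\,\theta n^{-201}.
\label{eq:p0}
\end{equation}

\begin{lemma}[Most candidates survive]
\label{lem:most}
The probability that $E_I$ occurs and one of (a)--(e) fails is $O(p_0/n)$.
\end{lemma}

\begin{proof}
Condition on $\{|z_q|\le\ell\}$ in Case 1, and on $\{|z_q|\le\ell',\,|z_p|\le\ell\}$ in Case 2. This event contains $E_I$ and has probability at most $3p_0$. The conditioning affects only the indicated normal components. The other columns, and the projections of the conditioned columns on $h^\perp$, keep their joint law. We show that each assertion below holds with conditional probability $1-O(1/n)$.

Each coordinate function $a\mapsto\alpha_i$ or $a\mapsto\beta$ has norm equal to the reciprocal of the distance from one column of $[A_I,\hat y]$ to the span of the others. The squared distance is chi-square with two degrees of freedom. Hence all these norms are at most $n$. The vector $\hat y$ and the projections of all columns on $h^\perp$ also have norm at most $n$. This gives (a), with $n^2$ in place of $R$.

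The function $\beta$ equals $1$ at $\hat y$, so its norm is at least $1/n$. The function $\alpha_i-\hat x_i\beta$ equals $1$ at $a_i$ and $-\hat x_i$ at $\hat y$, so its norm is at least $(1+|\hat x_i|)/(2n)$. The projection of $a_q$ is standard Gaussian in $h^\perp$. This gives (b), with $|\beta_q|\ge n^{-2}$.

Given $(A_I,\hat y)$, each unconditioned column $j\notin I$ has the form
\begin{equation}
a_j=\hat x_j\hat y+(1-\hat x_j^2)^{1/2}a_j',\qquad a_j'\sim\Normal(0,I_m).
\label{eq:conditional}
\end{equation}
Thus $z_j\sim\Normal(0,1-\hat x_j^2)$. Both $r$ and $r+1$ lie outside $I$, and $x_r$ is the largest coefficient there. The variance is therefore at least $1/2$ for $j\ne r$, and lies in $[\theta^2/2,n\theta^2]$ for $j=r$.

In Case 1, it follows that $|z_j|\ge n^{-2}$ for all $j\notin B$ and that $\theta/n\le|z_p|\le n^2\theta$. This gives (c). Next, $\|a_r'\|\le n$, so \eqref{eq:conditional} gives $|\alpha_{pi}|\le\delta$ and $|\beta_p-1|\le\delta$. For $i\in I$ with $i>r$, we have $|\hat x_i|\le\theta\le\delta$ and
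\[
U_i=\beta_p+\frac{\beta_q(\beta_p\hat x_i-\alpha_{pi})}{\alpha_{qi}-\hat x_i\beta_q}=1+O(R^2\delta).
\]
For $i<r$, we have $|\hat x_i|\ge\hat x_r/\theta_{r-1}\ge1/(2\delta)$, so $|U_i|\le4R^3\delta$. Hence $\sigma=m-r+O(R^{-8})\ge1$, which is (d). On $E_I$ we have $\beta_qz_pz_q<0$, and (e) follows.

In Case 2, $|z_j|\ge\theta/n^2$ for all $j\notin B$, and $|z_p|\ge\ell/n$. This gives (c). Since $m-2>k$, some $i\in I$ has $x_i=0$. As a linear function of $a_p$, $\sigma$ takes the value $-\beta_q/\alpha_{qi}$ at $a_i$. It is therefore almost surely nonzero, and the bounds above make its norm at least $n^{-5}$. The projection of $a_p$ is standard Gaussian in $h^\perp$, so $|\sigma|\ge n^{-8}$, which is (d). Condition (e) holds on $E_I$ by construction.
\end{proof}

\subsection{Second moment}
Let $h,h'$ be unit vectors with $s=(1-(h^\top h')^2)^{1/2}>0$. For a standard Gaussian vector $a$, the pair $(h^\top a,h'^\top a)$ has density at most $1/(2\pi s)$. We claim that
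\begin{equation}
\PP\big(a\in\Omega_\ell(h,f)\cap\Omega_\ell(h',f')\big)\le\frac{\ell^2}{2\pi s^2}.
\label{eq:twoslabs}
\end{equation}
If $s<1/4$, the two full slabs give the bound $4\ell^2/(2\pi s)$, which suffices. If $s\ge1/4$, split $a=a_\parallel+a_\perp$ with $a_\parallel\in\operatorname{span}(h,h')$. On the intersection, $\|a_\parallel\|\le2\ell/s\le\sqrt\ell$. The signs of $f^\top a$ and $f'^\top a$ are then those of $f^\top a_\perp$ and $f'^\top a_\perp$. Given $a_\perp$, the pair $(h^\top a,h'^\top a)$ must lie in a prescribed square of side $\ell$. This proves \eqref{eq:twoslabs}.

The normals $h_I$ do not depend on $a_{n-1}$ or $a_n$. In Case 1, apply \eqref{eq:twoslabs} to $a_q$. In Case 2, apply it to $a_p$ given all other columns, and then apply the density bound to $a_q$. In both cases,
\begin{equation}
\PP(E_I\cap E_{I'})\le\big(1+O(1/n)\big)\,p_0^2\;\E s^{-4},
\qquad s^2=1-(h_I^\top h_{I'})^2.
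\label{eq:pair}
\end{equation}

Let $d=|I\setminus I'|\ge6$. Mix the $d$ columns indexed by $I\setminus I'$ with a fixed orthogonal matrix, chosen so that $\sum_{j\in I\setminus I'}x_ja_j$ is a multiple of the first new column. Condition on that column and on all columns outside $I\setminus I'$. This determines $y$, the line of $h_{I'}$, and an $(m-d)$-dimensional subspace of $h_I^\perp$. The hyperplane $h_I^\perp$ is spanned by this subspace and $d-1$ independent Gaussian vectors. Up to sign, $h_I$ is therefore uniform on the unit sphere of a $d$-dimensional space. Consequently $s^2$ stochastically dominates a $\mathrm{Beta}((d-1)/2,1/2)$ variable, and
\begin{equation}
\E s^{-4}\le\frac{(d-2)(d-4)}{(d-3)(d-5)}=1+O\Big(\frac1{d+1}\Big).
\label{eq:beta}
\end{equation}

For each $I$, at most $n^{10}$ sets $I'$ have $d\le5$. For these we use $\PP(E_I\cap E_{I'})\le p_0$. Put $n_1=m-r-1$ and $n_2=n-m-2$. By Vandermonde's identity, the average of $1/(d+1)$ over $I'\in\mathcal I$ is
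\[
\binom{n_1+n_2}{n_1}^{-1}\sum_d\frac1{d+1}\binom{n_1}d\binom{n_2}d
=\frac{n_1+n_2+1}{(n_1+1)(n_2+1)}=O(1/d_*).
\]
Let $Y=\sum_{I\in\mathcal I}\mathbf 1_{E_I}$. Combining this average with \eqref{eq:pair} and \eqref{eq:beta} gives
\[
\frac{\operatorname{Var}Y}{(\E Y)^2}\le\frac{n^{10}}{\E Y}+O(1/d_*).
\]

By \eqref{eq:family} and \eqref{eq:p0}, $\E Y\ge n^{-205}\Lambda$ for large $n$. Take $C_0=216$. Chebyshev's inequality gives $Y\ge\E Y/2$ with probability $1-O(1/d_*)$. By Lemma~\ref{lem:most} and Markov's inequality, with probability $1-O(1/n)$ at most $\E Y/4$ candidates violate a condition of Lemma~\ref{lem:flat}. Distinct sets $I$ give distinct bases. There remain at least $\E Y/4\ge n^{-C_0}\Lambda$ strict local minimizers.

In Case 2, their posterior means vanish at coordinate $r$. In Case 1, they satisfy $|w_r|\le2R\delta\le\hat x_r/2$ in the normalization used above. Each is thus at distance at least $|x_r|/2$ from $x$ in the original units. This completes the proof of Theorem~\ref{thm:sparse}. \qed

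\section{Proofs of the Corollaries}
\label{app:corollaries}

In the regime of Corollary~\ref{cor:threshold}, $H\ge m\log(n/m)$, so $\log n=o(H)$. For $r<k$,
\[
1\le\binom nm\Big/\binom{n-r}{m-r}\le\Big(\frac{n}{m-k}\Big)^k=e^{o(H)}.
\]
Hence $\Lambda=\theta_{\max}e^{(1+o(1))H}$, uniformly in $x$. Theorem~\ref{thm:sparse} and Markov's inequality now give Corollary~\ref{cor:threshold}.

In Corollary~\ref{cor:jeffreys}, $-\log\theta_{\max}$ is the smallest gap among $k$ uniform points on an interval of length $L$. Subtracting $(i-1)t$ from the $i$th ordered point shows that
\[
\Psi(t):=\PP(-\log\theta_{\max}>t)=\big(1-(k-1)t/L\big)_+^k.
\]
By Corollary~\ref{cor:threshold}, for each fixed $\varepsilon\in(0,1)$,
\[
\Psi((1+\varepsilon)H)-o(1)\le\PP(\Num=0)\le\Psi((1-\varepsilon)H)+o(1).
\]
Since $|t\Psi'(t)|\le1$ for all $k$ and $L$, letting $\varepsilon\downarrow0$ proves the formula. Finally, $\Psi(H)\to1$ exactly when $k(k-1)H/L\to0$. \qed

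\begin{thebibliography}{99}

\bibitem[Balaji et~al.(2026)]{balaji2026}
R.~Balaji, K.-L.~Chen, D.~Cabric, and B.~D.~Rao.
Sparse Bayesian learning algorithms revisited: From learning majorizers to structured algorithmic learning using neural networks. arXiv:2604.02513, 2026.

\bibitem[B\'ar\'any and F\"uredi(1987)]{barany1987}
I.~B\'ar\'any and Z.~F\"uredi.
Empty simplices in Euclidean space. \emph{Canadian Mathematical Bulletin}, 30:436--445, 1987.

\bibitem[Borell(1982)]{borell1982}
C.~Borell.
Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift}, 180:225--234, 1982.

\bibitem[Dickey(1967)]{dickey1967}
J.~M.~Dickey.
Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution. \emph{Annals of Mathematical Statistics}, 38:511--518, 1967.

\bibitem[Ekbatani et~al.(2022)]{ekbatani2022}
F.~Ekbatani, B.~Natura, and L.~A.~V\'egh.
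Circuit imbalance measures and linear programming. In \emph{Surveys in Combinatorics 2022}. Cambridge University Press, 2022.

\bibitem[MacKay(1992)]{mackay1992}
D.~J.~C.~MacKay.
Bayesian interpolation. \emph{Neural Computation}, 4:415--447, 1992.

\bibitem[Mossel et~al.(2013)]{mossel2013}
E.~Mossel, K.~Oleszkiewicz, and A.~Sen.
On reverse hypercontractivity. \emph{Geometric and Functional Analysis}, 23:1062--1097, 2013.

\bibitem[Muirhead(1982)]{muirhead1982}
R.~J.~Muirhead.
\emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem[Tipping(2001)]{tipping2001}
M.~E.~Tipping.
Sparse Bayesian learning and the relevance vector machine. \emph{Journal of Machine Learning Research}, 1:211--244, 2001.

\bibitem[Wipf and Rao(2004a)]{wipf2004a}
D.~P.~Wipf and B.~D.~Rao.
Sparse Bayesian learning for basis selection. \emph{IEEE Transactions on Signal Processing}, 52:2153--2164, 2004.

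\bibitem[Wipf and Rao(2004b)]{wipf2004b}
D.~P.~Wipf and B.~D.~Rao.
$\ell_0$-norm minimization for basis selection. In \emph{Advances in Neural Information Processing Systems 17}, pages 1513--1520, 2004.

\bibitem[Wipf and Rao(2005)]{wipf2005}
D.~P.~Wipf and B.~D.~Rao.
Comparing the effects of different weight distributions on finding sparse representations. In \emph{Advances in Neural Information Processing Systems 18}, 2005.

\bibitem[Wipf et~al.(2011)]{wipf2011}
D.~P.~Wipf, B.~D.~Rao, and S.~Nagarajan.
Latent variable Bayesian models for promoting sparsity. \emph{IEEE Transactions on Information Theory}, 57:6236--6255, 2011.

\bibitem[Xiao and Slock(2026)]{xiao2026}
F.~Xiao and D.~T.~M.~Slock.
Large-system analysis of sparse Bayesian learning. arXiv:2609.06560, 2026.

\bibitem[Yu et~al.(2024)]{yu2024}
F.~Yu, L.~Shen, and G.~Song.
Hyperparameter estimation for sparse Bayesian learning models. arXiv:2401.02544, 2024.

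\end{thebibliography}

\end{document}
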